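# An Exact Criterion for Norm Convergence of a Distributed Fixed Point Algorithm with Linear Averaged Paracontractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the algorithm of Fullmer, Wang and Morse, each of $m>1$ agents repeatedly averages its neighbors' estimates and applies a private paracontraction. On $\mathbb R^n$, strong connectivity of every neighbor graph forces convergence to a common fixed point, if one exists. We determine when this conclusion is independent of dimension for linear averaged maps. Fix a set of strongly connected graphs, an averaging constant, and a continuous concave function $\psi$ with $\psi(0)=0$ and $\psi(s)\ge s$. Consider all such maps with numerical range in $\{|\operatorname{Im}\zeta|\le\psi(1-\operatorname{Re}\zeta)\}$. The algorithm converges in norm in Hilbert space, for all these maps and all switchings among the graphs, if and only if the graphs have the same Perron vector or $\int_0^1 ds/\psi(s)=\infty$. The same condition is necessary and sufficient for the residual on $\mathbb R^n$ to decay uniformly in $n$. In particular, three agents with linear firmly nonexpansive maps can diverge while switching between two undirected paths. Divergent examples are also constructed in every $\ell_p$, $1<p<\infty$.

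## 1. Introduction

Consider $m>1$ agents, labelled by $\mathbf m=\{1,\dots,m\}$, which seek a common fixed point of maps $M_1,\dots,M_m$. Only agent $i$ knows $M_i$. At time $t$ it hears from a set $\mathcal N_i(t)$ of agents, itself included, and updates its estimate by

$$x_i(t+1)=M_i(z_i(t)),\qquad z_i(t)=\frac1{|\mathcal N_i(t)|}\sum_{j\in\mathcal N_i(t)}x_j(t),\qquad t\ge0.\tag{1}$$

The arcs $j\to i$ with $j\in\mathcal N_i(t)$ form the *neighbor graph*, and the weights in (1) form its *flocking matrix* $F(t)=[f_{ij}(t)]$. A strongly connected graph with flocking matrix $F$ has a unique *Perron vector*, the probability vector $\pi$ with $\pi'F=\pi'$. A prime denotes transpose or adjoint.

A continuous map $M$ is a *paracontraction* if $\|M(x)-y\|<\|x-y\|$ whenever $y$ is a fixed point and $x$ is not. Fullmer, Wang and Morse (2016) treated paracontractions on $\mathbb R^n$ in a $p$-norm, $1<p<\infty$. They proved that if a common fixed point exists and every neighbor graph is strongly connected, then all estimates converge to one such point. The connectivity assumption was weakened by Fullmer and Morse (2018) and studied further by Fullmer, Liu and Morse (2019). Proskurnikov, Calafiore and Cao (2020) allowed any norm on $\mathbb R^n$.

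Our subject is the assumption of finite dimension. For averaged maps on a Hilbert space, Li and Feng (2019) proved weak convergence of (1), with residual $O(t^{-1/2})$ along a subsequence. Their Remark 1 asks whether this rate holds along the whole sequence. Their norm convergence results require regularity assumptions.

For nonlinear maps, norm convergence already fails with two convex projections and a constant graph (Hundal, 2004; Bauschke, Matoušková and Reich, 2004). The linear case, which includes the equation solver that motivated (1), looks more promising. Powers of a linear averaged map converge strongly (Baillon, Bruck and Reich, 1978). Products of three orthogonal projections can diverge (Kopecká and Müller, 2014; Kopecká and Paszkiewicz, 2017), but only if some projection is left unused for arbitrarily long periods. To state this precisely, call a sequence in $\mathbf m$ *quasi-periodic* if every window of some fixed length contains every label.

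**Theorem 1** (Sakai, 1995). *Let $M_1,\dots,M_m$ be orthogonal projections onto closed subspaces of a Hilbert space. If $\sigma$ is quasi-periodic, then every solution of $x(t+1)=M_{\sigma(t)}x(t)$ converges in norm to a common fixed point.*

In (1), every map is used at every step, so one might expect norm convergence for all linear averaged maps. We show that this is false, and we find the exact boundary in terms of the graphs and the asymmetry of the maps. The counterexamples also answer the question of Li and Feng in the negative.

Several ideas below come from earlier work. Delyon and Delyon (1999) and Badea and Seifert (2016) used sectors containing the numerical range to study cyclic projections; see Reich and Zalas (2022) for residual rates in that setting. We use the weighted quadratic function of Touri and Nedić (2014), adapt Sakai's inner product argument, and compare the last iterate with earlier ones as in Shamir and Zhang (2013). Carrying a vector along an orthonormal sequence by alternating blocks is also the plan of the divergent products cited above. Here no map can be left unused, so unwanted blocks must instead be cancelled by the network.

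## 2. The Problem

Let $\mathcal H$ be a real Hilbert space. We take the $M_i$ to be linear; affine maps with a common fixed point reduce to this case by translation. Some uniformity in the paracontracting property is needed, since a weighted shift whose weights are less than one and have positive product is a paracontraction with divergent powers. We therefore fix $\beta\in(0,1]$ and require

$$\|Mx\|^2\le\|x\|^2-\beta\|x-Mx\|^2,\qquad x\in\mathcal H.\tag{2}$$

Such maps are paracontractions. They are called *averaged*, and *firmly nonexpansive* if $\beta=1$. Every linear Euclidean paracontraction on $\mathbb R^n$ satisfies (2) for some $\beta$, because the positive semidefinite matrices $I-M'M$ and $(I-M)'(I-M)$ have the same kernel.

A *gauge* is a continuous concave function $\psi$ on $[0,\infty)$ with $\psi(0)=0$ and $\psi(s)\ge s$. Write $a(u)=\langle u-Mu,u\rangle$. Let $\mathcal M(\beta,\psi)$ be the class of linear maps satisfying (2) and

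$$|\langle Mu,v\rangle-\langle u,Mv\rangle|\le\psi\big(a(u)+a(v)\big)\quad\text{whenever }\|u\|^2+\|v\|^2=1.\tag{3}$$

Condition (3) says that the numerical range of the complexification of $M$ lies in $\{|\operatorname{Im}\zeta|\le\psi(1-\operatorname{Re}\zeta)\}$. Symmetric maps satisfy it for every gauge. For $\psi(s)=s+\sqrt{2s}$ it follows from (2), so this gauge imposes no further restriction.

For a stacked vector $x=(x_1,\dots,x_m)$, define the mixed norm and the residual by

$$\|x\|_{2,\infty}=\max_i\|x_i\|,\qquad r(x)=\max_{i,j}\|x_i-x_j\|+\max_i\|x_i-M_ix_i\|.$$

Fix a nonempty set $\mathcal G$ of strongly connected neighbor graphs. Let $R(t)$ be the supremum of $r(x(t))$ over all $n$, all $M_i\in\mathcal M(\beta,\psi)$ on $\mathbb R^n$, all graph sequences from $\mathcal G$, and all $x(0)$ with $\|x(0)\|_{2,\infty}\le1$. The problem is to decide, from $\mathcal G$ and $\psi$, whether convergence is independent of dimension.

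**Theorem 2.** *The following are equivalent.*

1. *In every real Hilbert space, for all $M_i\in\mathcal M(\beta,\psi)$, all graph sequences from $\mathcal G$ and all initial states, the estimates (1) converge in norm to one common fixed point.*
2. *$R(t)\to0$.*
3. *All graphs in $\mathcal G$ have the same Perron vector, or*
$$\int_0^1\frac{ds}{\psi(s)}=\infty.\tag{4}$$

For example, the undirected paths $1-2-3$ and $2-1-3$ have Perron vectors $(2,3,2)'/7$ and $(3,2,2)'/7$. On these two graphs, $\psi(s)=s\log(e+1/s)$ guarantees convergence, whereas $\psi(s)=s\log^\kappa(e^\kappa+1/s)$ permits divergence for every $\kappa>1$.

Divergence occurs throughout the range of norms treated by Fullmer, Wang and Morse.

**Theorem 3.** *Let $1<p<\infty$, and take any two strongly connected neighbor graphs with different Perron vectors. There are linear paracontractions $M_i=(I+N_i)/2$ on $\ell_p$, with $\|N_i\|\le1$, and a switching between the two graphs for which some solution of (1) does not converge in norm.*

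The integral test also determines how far Theorem 1 extends.

**Theorem 4.** *The conclusion of Theorem 1 holds for all finite families in $\mathcal M(\beta,\psi)$ if and only if (4) holds. If (4) fails, there is a divergent example with two firmly nonexpansive maps in this class, each used at least once in every three steps.*

## 3. Analysis

Below, $C$ denotes a positive constant which may change from line to line. Unless stated otherwise, it depends only on $m,\beta,\psi,\mathcal G$, as do the constants in $O(\cdot)$. We write $\bar v=(v,\dots,v)$.

Each step of (1) is linear and nonexpansive in the mixed norm. Restarting a trajectory at a later time therefore shows that $R$ is nonincreasing. Put

$$q(s)=\frac{\psi(s)}s,\qquad \Gamma(t)=\int_{1/t}^1\frac{ds}{\psi(s)}.$$

The function $\psi$ is nondecreasing, while $q$ is nonincreasing and at least one. Hence, for $b>1$,

$$\sum_{j=1}^N\frac1{q(b^{-j})}\le\frac{\Gamma(b^N)}{\log b}\le1+\sum_{j=1}^N\frac1{q(b^{-j})},\qquad\Gamma(bt)\le\Gamma(t)+\log b.\tag{5}$$

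We derive Theorem 2 from a quantitative statement.

**Theorem 5.**

1. *For every $\mathcal G$, $R(t)\le Ce^{-\Gamma(t)/C}$ for $t\ge1$. If (4) holds, so does Assertion 1 of Theorem 2.*
2. *If the graphs in $\mathcal G$ share a Perron vector, Assertions 1 and 2 of Theorem 2 hold.*
3. *If they do not, then $R(t)\ge C^{-1}e^{-C\Gamma(t)}$ for $t\ge1$.*
4. *Suppose they do not, and (4) fails. Let $g(t)>0$ tend to zero. There are maps $M_i\in\mathcal M(1,\psi)$ on $\ell_2$, each fixing only $0$, and a solution of (1) using two graphs from $\mathcal G$, such that*
$$\|x_i(0)\|=1,\qquad\lim_{t\to\infty}\|x_i(t)\|\ge\tfrac12,\qquad\limsup_{t\to\infty}\frac{\|x_i(t)-M_ix_i(t)\|}{g(t)}=\infty,\qquad i\in\mathbf m.$$

Thus, when the Perron vectors differ, $R(t)=t^{-\Theta(1)}$ for a linear gauge and $R(t)=(\log t)^{-\Theta(1)}$ for $\psi(s)=s\log(e+1/s)$. Assertion 4 with $g(t)=(t+1)^{-1/2}$ settles the question of Li and Feng, whose iteration is (1) for the nonexpansive operators $2M_i-I$, relaxation $1/2$ and zero errors.

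**Proof of Theorem 2.** Condition (4) means that $\Gamma(t)\to\infty$. Assertions 1 and 2 of Theorem 5 therefore show that the third condition of Theorem 2 implies the other two. If the third condition fails, Assertion 3 gives $\inf_tR(t)>0$ and Assertion 4 gives a divergent trajectory. ∎

We begin the proof of Theorem 5 with some estimates for a single map.

**Lemma 6.** *Let $M\in\mathcal M(\beta,\psi)$ and $A=I-M$. Then $M'$ satisfies (2), and*

$$\|Au\|^2\le2a(u),\qquad\beta a(u)\le\|u\|^2-\|Mu\|^2,\qquad a(u)\le2a(v)+4\|u-v\|^2.\tag{6}$$

*Moreover, for $s>0$ and $a_s(u)=a(u)+s\|u\|^2$,*

$$|\langle Au,v\rangle|\le2q(s)\sqrt{a_s(u)\,a_s(v)}.\tag{7}$$

**Proof of Lemma 6.** Since $\|u\|^2-\|Mu\|^2=2a(u)-\|Au\|^2$, condition (2) is equivalent to $(1+\beta)\|Au\|^2\le2a(u)$. This gives the first two inequalities of (6). It is also equivalent to $\|I-(1+\beta)A\|\le1$, which passes to adjoints. The third inequality holds because $a$ is a nonnegative quadratic form with $a(u)\le2\|u\|^2$.

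Concavity and monotonicity give $\psi(w)\le q(s)(w+s)$ for $w\ge0$. By (3) and homogeneity,

$$|\langle Au,v\rangle-\langle Av,u\rangle|\le q(s)\big(a_s(u)+a_s(v)\big)$$

for all $u,v$. Replacing $(u,v)$ by $(\lambda u,v/\lambda)$ and minimizing over $\lambda>0$ improves the right side to $2q(s)\sqrt{a_s(u)a_s(v)}$. The Cauchy–Schwarz inequality for $a$ gives $|\langle Au,v\rangle+\langle Av,u\rangle|\le2\sqrt{a(u)a(v)}$. Adding the two bounds proves (7). ∎

Now fix a trajectory with $\|x(0)\|_{2,\infty}\le1$, and write $A_i,a_i$ for the objects associated with $M_i$. Choose probability vectors satisfying

$$\pi(t)'=\pi(t+1)'F(t),\qquad t\ge0.$$

They exist by solving backwards from a finite horizon and taking a diagonal limit. A product of $m-1$ flocking matrices of strongly connected graphs is positive, because the set of agents reached from a given agent grows at each step until it is all of $\mathbf m$. Its entries are then at least $m^{1-m}$, so $\pi_i(t)\ge m^{1-m}$. Define

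$$y(t)=\sum_i\pi_i(t)x_i(t),\qquad E(t)=\sum_i\pi_i(t)\|x_i(t)\|^2,$$

$$\Delta(t)=\max_{i,j}\|x_i(t)-x_j(t)\|,\qquad D(t)=\Delta(t)^2+\sum_ia_i(y(t)).$$

**Lemma 7.** *We have*

$$D(t)\le C\big(E(t)-E(t+1)\big),\qquad0\le E(t)-\|y(t)\|^2\le D(t),\qquad r(x(t))^2\le CD(t).\tag{8}$$

*In particular, $\sum_tD(t)\le C$ and $\|y(t)\|$ converges. For all $t,\tau\ge0$ and $s>0$,*

$$|\langle y(t)-y(t+1),y(\tau)\rangle|\le Cq(s)\sqrt{(D(t)+s)(D(\tau)+s)}.\tag{9}$$

**Proof of Lemma 7.** Expanding squares, with unmarked quantities evaluated at $t$, gives

$$E(t)-E(t+1)=\sum_i\pi_i(t+1)\Big[\sum_jf_{ij}\|x_j-z_i\|^2+\|z_i\|^2-\|M_iz_i\|^2\Big].$$

Since the graph is strongly connected and has self-arcs,
$$\Delta\le2(m-1)\max_i\max_{j\in\mathcal N_i}\|x_j-z_i\|.$$
Together with (6), this yields $\Delta^2+\sum_ia_i(z_i)\le C(E(t)-E(t+1))$.

Each $x_i$ and $z_i$ is within $\Delta$ of $y$. Hence (6) gives the first and third parts of (8), as well as $a_i(z_i)\le CD$. The second part follows from $E-\|y\|^2=\sum_i\pi_i\|x_i-y\|^2$. Finally,

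$$y(t)-y(t+1)=\sum_i\pi_i(t+1)A_iz_i(t).$$

As $\|z_i(t)\|\le1$ and $\|y(\tau)\|\le1$, (7) implies (9). ∎

Since $D(t)\to0$, norm convergence of $y(t)$ implies that all estimates converge to one common fixed point.

The next two lemmas use only (9), summability of the nonnegative sequence $D$, and convergence of $\|y(t)\|$. Given disjoint sets of times $B_0,B_1,\dots$ with $|B_k|=2^k$, put

$$W_k=\sum_{t\in B_k}D(t),\qquad V_j=\sum_{k=0}^j2^{(k-j)/2}W_k,\qquad q_j=q(4^{-j}).$$

Then $W_j\le V_j$ and $\sum_{k\le j}V_k\le4\sum_{k\le j}W_k$.

**Lemma 8.** *For each $j$ there is a time $\tau_j\in B_j$ such that*

$$\sum_{t\in B_0\cup\dots\cup B_j}|\langle y(t)-y(t+1),y(\tau_j)\rangle|\le Cq_j(V_j+2^{-j}).$$

**Proof of Lemma 8.** Choose $\tau_j$ with $D(\tau_j)\le2^{-j}W_j$, and use (9) with $s=4^{-j}$. By Cauchy–Schwarz, the sum over $B_k$, $k\le j$, is at most

$$Cq_j2^{(k-j)/2}\sqrt{(W_k+2^{-j})(W_j+2^{-j})}\le Cq_j2^{(k-j)/2}(W_k+W_j+2^{-j}).$$

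Summing over $k$ proves the claim. ∎

**Lemma 9.** *If (4) holds, then $y(t)$ converges in norm.*

**Proof of Lemma 9.** Take $B_k=\{t:2^k\le t+1<2^{k+1}\}$. Then $\sum_j(V_j+2^{-j})<\infty$, whereas $\sum_j1/q_j=\infty$ by (5). Therefore $q_j(V_j+2^{-j})\to0$ along a subsequence. For $t\le\tau_j$, Lemma 8 gives

$$\begin{aligned}\|y(t)-y(\tau_j)\|^2&=\|y(t)\|^2-\|y(\tau_j)\|^2-2\langle y(t)-y(\tau_j),y(\tau_j)\rangle\\&\le\|y(t)\|^2-\|y(\tau_j)\|^2+Cq_j(V_j+2^{-j}).\end{aligned}$$

Let $\lambda=\lim_t\|y(t)\|^2$. Apply this bound at two times $t_1,t_2$, and let $j\to\infty$ along the subsequence. We obtain

$$\|y(t_1)-y(t_2)\|\le\big|\|y(t_1)\|^2-\lambda\big|^{1/2}+\big|\|y(t_2)\|^2-\lambda\big|^{1/2}.$$

Thus $y(t)$ is Cauchy. ∎

When the graphs share a Perron vector $\pi$, we take $\pi(t)=\pi$ and compare the trajectory with powers of the single operator $S=\sum_i\pi_iM_i$.

**Lemma 10.** *In this case $S^kv$ converges for every $v$, $\|(I-S)S^k\|\le C/\sqrt{k+1}$, and*

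$$\|y(t)-S^{t-\tau}y(\tau)\|^2\le C\sum_{l=\tau}^{t-1}D(l),\qquad t\ge\tau.\tag{10}$$

**Proof of Lemma 10.** By convexity and (2),

$$\|Sv\|^2\le\|v\|^2-\beta\sum_i\pi_i\|A_iv\|^2\le\|v\|^2-\beta\|(I-S)v\|^2.\tag{11}$$

The numbers $\|(I-S)S^kv\|^2$ are nonincreasing and have sum at most $\|v\|^2/\beta$. This proves the operator bound. Consequently $S^kv\to0$ on the closure of the range of $I-S$. The orthogonal complement of that range consists of the fixed points of $S'$, which are those of $S$ because $\|S\|\le1$. Hence $S^kv$ always converges.

Since $\sum_i\pi_i(z_i(l)-y(l))=0$, we have

$$y(l+1)=Sy(l)-\sum_i\pi_iA_i\big(z_i(l)-y(l)\big).$$

For a unit vector $w$, put $w_k=(S')^kw$. Then

$$|\langle y(t)-S^{t-\tau}y(\tau),w\rangle|\le\sum_{l=\tau}^{t-1}\sum_i\pi_i\,\Delta(l)\,\|A_i'w_{t-1-l}\|.$$

By Lemma 6, (11) also holds for the adjoints. Thus $\sum_k\sum_i\pi_i\|A_i'w_k\|^2\le1/\beta$, and Cauchy–Schwarz proves (10). ∎

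We next construct the examples. Take two graphs in $\mathcal G$ with flocking matrices $F^0,F^1$ and different Perron vectors $\pi^0,\pi^1$. These vectors are linearly independent. We can therefore choose $\alpha^0,\alpha^1\in[-\frac13,\frac13]^m$ and $\omega\in(0,\frac13]$ with

$$(\pi^k)'\alpha^k=\omega,\qquad(\pi^k)'\alpha^{1-k}=0,\qquad k=0,1.\tag{12}$$

Assume for the construction that $q(s)\to\infty$ as $s\to0$, and put

$$\eta(s)=1/q(s)+4s.$$

This function is nondecreasing, tends to zero with $s$, and satisfies $\eta(2s)\le2\eta(s)$. Take $\varepsilon_*>0$ with $\eta(\varepsilon_*)\le\omega/4$.

Let $e_0,e_1,\dots$ be a finite or infinite orthonormal basis. Choose any numbers $\varepsilon_j\in(0,\varepsilon_*]$ with $\varepsilon_{j+1}/\varepsilon_j\in\{\frac12,2\}$. Set $d_j=\varepsilon_j\eta(\varepsilon_j)$. Then $4\varepsilon_j^2\le d_j\le\varepsilon_j$, and consecutive $d_j$ differ by a factor of at most four. With $[j]\in\{0,1\}$ denoting the parity of $j$, define

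$$\begin{gathered}J_j=e_{j+1}e_j'-e_je_{j+1}',\qquad\Lambda=\sum_jd_je_je_j',\\ K_i=\sum_j\alpha_i^{[j]}\varepsilon_jJ_j,\qquad M_i=I-\Lambda+K_i.\end{gathered}\tag{13}$$

Terms involving a nonexistent basis vector are omitted. By (12), averaging the $K_i$ with $\pi^0$ cancels the odd rotations, and averaging with $\pi^1$ cancels the even ones.

**Lemma 11.** *Each map in (13) belongs to $\mathcal M(1,\psi)$ and fixes only $0$.*

**Proof of Lemma 11.** Since $K_i$ is skew, $a_i(u)=\sum_jd_ju_j^2$, which is positive for $u\ne0$. Splitting $K_i$ into its two off-diagonals gives

$$\|K_iu\|\le\big(\tfrac13+\tfrac23\big)\Big(\sum_j\varepsilon_j^2u_j^2\Big)^{1/2}.$$

Hence $\|A_iu\|^2\le4\sum_j\varepsilon_j^2u_j^2\le a_i(u)$, which is (2) with $\beta=1$.

By concavity, $\psi(d_j)\ge\psi(\varepsilon_j/q(\varepsilon_j))\ge\varepsilon_j$. If the numbers $w_j=u_j^2+v_j^2$ sum to one, Jensen's inequality gives

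$$2|\langle K_iu,v\rangle|\le\frac13\sum_j\varepsilon_j(w_j+w_{j+1})\le\sum_j\varepsilon_jw_j\le\psi\Big(\sum_jd_jw_j\Big).$$

This is (3). ∎

**Lemma 12.** *Whenever $e_{j+1}$ exists, there are an integer $n_j\ge1/\varepsilon_j$ and a number $\rho_j\in[e^{-16\eta(\varepsilon_j)/\omega},1]$ such that $n_j$ steps with $F^{[j]}$ carry $\bar e_j$ to within $C\varepsilon_j$ of $\rho_j\bar e_{j+1}$ in the mixed norm. The constant is independent of $\varepsilon_*$ and of the chosen sequence.*

**Proof of Lemma 12.** Write $F=F^{[j]}$, $\pi=\pi^{[j]}$ and $\varepsilon=\varepsilon_j$. By (12),

$$K:=\sum_i\pi_iK_i=\omega\sum_{[l]=[j]}\varepsilon_lJ_l.$$

Thus $L=K-\Lambda$ leaves the plane spanned by $e_j,e_{j+1}$ invariant. The polar angle $\theta$ of $u(t)=e^{tL}e_j$ in this plane satisfies

$$\dot\theta=\omega\varepsilon+(d_j-d_{j+1})\sin\theta\cos\theta\in\big[\tfrac12\omega\varepsilon,\tfrac32\omega\varepsilon\big].$$

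So $u(\tau)=\rho_je_{j+1}$ at some time $\tau\in[1/(\omega\varepsilon),4/(\omega\varepsilon)]$. The logarithmic derivative of $\|u(t)\|$ lies in $[-4d_j,0]$, which gives the bounds on $\rho_j$. Put $n_j=\lceil\tau\rceil$.

The range of $I-F$ is $\pi^\perp$. Hence there are $h^0,h^1\in\mathbb R^m$ with $(I-F)h^k=\alpha^k-(\pi'\alpha^k)\mathbf 1$. The operators $H_i=\sum_lh_i^{[l]}\varepsilon_lJ_l$ then satisfy

$$K_i+\sum_kf_{ik}H_k=K+H_i.\tag{14}$$

Set $\xi_i(t)=u(t)+H_iu(t)$. The vectors $H_iu(t)$ have size $O(\varepsilon)$ and involve only the coordinates $j-1,\dots,j+2$. On these coordinates, $K_i$ and $\Lambda$ have norm $O(\varepsilon)$. Using (14),

$$\begin{aligned}M_i\sum_kf_{ik}\xi_k(t)&=u(t)+(K_i-\Lambda)u(t)+\sum_kf_{ik}H_ku(t)+O(\varepsilon^2)\\&=u(t)+Lu(t)+H_iu(t)+O(\varepsilon^2)\\&=\xi_i(t+1)+O(\varepsilon^2).\end{aligned}\tag{15}$$

By nonexpansiveness, these errors contribute at most $O(n_j\varepsilon^2)=O(\varepsilon)$ in total. Finally, $\xi_i(0)=e_j+O(\varepsilon)$ and $\xi_i(n_j)=\rho_je_{j+1}+O(\varepsilon)$. ∎

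Start (1) at $\bar e_0$ and run the stages of Lemma 12 in order. With $t_j=\sum_{l<j}n_l$ and $P_j=\prod_{l<j}\rho_l$, linearity and nonexpansiveness give

$$\|x(t_j)-P_j\bar e_j\|_{2,\infty}\le C\sum_{l<j}\varepsilon_lP_l.\tag{16}$$

**Proof of Theorem 5.**

*Assertion 1.* Norm convergence follows from Lemmas 7 and 9. For the rate, fix $T\ge1$ and let $N$ be the largest integer with $2^{N+1}\le T+2$. Use Lemma 8 with blocks counted backwards from $T$:

$$B_k=\{t:2^k\le T+1-t<2^{k+1}\},\qquad0\le k\le N.$$

For $1\le j\le N$, (8) and the inequality $\|u\|^2-\|v\|^2\le2\langle u-v,u\rangle$ give

$$\begin{aligned}\sum_{k<j}W_k&\le C\big(E(\tau_j)-E(T+1)\big)\\&\le C\big(W_j+2\langle y(\tau_j)-y(T+1),y(\tau_j)\rangle\big)\le Cq_j(V_j+2^{-j}).\end{aligned}$$

Put $U_j=\sum_{k\le j}V_k$. It follows that $U_j\le C_1q_j(V_j+2^{-j})$ for a constant $C_1\ge1$. Therefore

$$U_{j-1}\le\Big(1-\frac1{C_1q_j}\Big)U_j+2^{-j}.$$

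Let $\gamma=\sum_{j=1}^N1/q_j$ and $k=\lfloor\gamma/2\rfloor$. Since $q_j\ge1$, we have $\sum_{k<j\le N}1/q_j\ge\gamma/2$. Since also $U_N\le C$,

$$D(T)=U_0\le U_k\le Ce^{-\gamma/(2C_1)}+2^{-k}.$$

As $4^N\ge T/4$, (5) gives $\gamma\ge\Gamma(T)/\log4-2$. The bound on $R(T)$ now follows from (8).

*Assertion 2.* By Lemma 10, for every $\tau$,

$$\limsup_{t_1,t_2\to\infty}\|y(t_1)-y(t_2)\|^2\le C\sum_{l\ge\tau}D(l).$$

The right side tends to zero as $\tau\to\infty$, so $y(t)$ converges.

For uniform decay, fix an integer $k\ge1$. Set $l_0=1$ and $l_{j+1}=l_j+(kl_j)^4$, and let $T\ge l_k$. On one of the $k$ disjoint intervals $(T-l_{j+1},T-l_j]$, $0\le j<k$, the sum of $D$ is at most $C/k$. Let $\tau$ and $t$ be the first and last integers in this interval, and put $v=S^{t-\tau}y(\tau)$. Lemma 10 and $\Delta(t)^2\le D(t)$ give

$$\|x(t)-\bar v\|_{2,\infty}\le C/\sqrt k,\qquad\|(I-S)v\|\le C/(kl_j)^2.$$

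By (6), $\sum_i\pi_i\|A_iv\|^2\le2\langle(I-S)v,v\rangle$, so $\|A_iv\|\le C/(kl_j)$. One step of (1), with any graph, therefore moves $\bar v$ by at most $C/(kl_j)$. Only $l_j$ steps remain until time $T$, so $\|x(T)-\bar v\|_{2,\infty}\le C/\sqrt k$. Hence

$$r(x(T))\le4\|x(T)-\bar v\|_{2,\infty}+r(\bar v)\le C/\sqrt k.$$

This holds for every trajectory and all $T\ge l_k$. Thus $R(T)\to0$.

*Assertion 3.* If $q$ is bounded, then $\Gamma(t)\ge(\log t)/C$. The scalar example $M_i=1-1/(2t)$, $x_i(0)=1$, gives $R(t)\ge1/(4t)$, which suffices.

Otherwise, let $N=\max\{1,\lceil\log_2t\rceil\}$. Use (13) on $\mathbb R^{N+1}$ with $\varepsilon_j=\varepsilon_*2^{j-N}$, $0\le j\le N$. Choose $\varepsilon_*$, independently of $N$, so small that all $\rho_j\ge3/4$. The error in (16) at $j=N$ is then at most

$$C\varepsilon_*P_N\sum_{k\ge1}(2/3)^k.$$

After a further reduction of $\varepsilon_*$, this is at most $P_N/2$. Thus $v=x_1(t_N)$ satisfies $\langle v,e_N\rangle\ge P_N/2$ and $\|v\|\le1$, so

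$$\|A_1v\|\ge a_1(v)\ge d_NP_N^2/4\ge\varepsilon_*^2P_N^2.$$

By Lemma 12 and (5),

$$P_N\ge\exp\Big(-C\sum_{k=1}^N\eta(2^{-k})\Big)\ge C^{-1}e^{-C\Gamma(t)}.$$

Since $t_N\ge1/\varepsilon_0\ge t$ and $R$ is nonincreasing, the assertion follows.

*Assertion 4.* By (5), $\sum_{l\ge1}\eta(2^{-l})<\infty$. In particular, the construction applies. Given a small $\delta>0$, choose positive integers $\mu_0<\mu_1<\cdots$ with

$$2^{-\mu_0}\le\varepsilon_*,\qquad\sum_{k\ge0}\sum_{l\ge\mu_k}\eta(2^{-l})\le\delta.$$

Choose integers $\nu_k>\mu_{k+1}$ such that $(k+1)g(t)\le4^{-\mu_{k+1}}$ for all $t\ge2^{\nu_k}$. Let $-\log_2\varepsilon_j$ move in unit steps from $\mu_0$ up to $\nu_0$, down to $\mu_1$, up to $\nu_1$, and so on. Then

$$4\sum_j\varepsilon_j\le\sum_j\eta(\varepsilon_j)\le2\delta.$$

For sufficiently small $\delta$, Lemma 12 and (16) imply

$$\|x(t_j)-\bar e_j\|_{2,\infty}\le\tfrac12\qquad\text{for all }j.\tag{17}$$

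The mixed norm of $x(t)$ is nonincreasing, and $\Delta(t)\to0$. Hence all $\|x_i(t)\|$ tend to one limit, which is at least $1/2$.

At the index $j$ where $-\log_2\varepsilon_j$ completes its descent to $\mu_{k+1}$, we have $t_j\ge2^{\nu_k}$. By (17),

$$\|A_ix_i(t_j)\|\ge a_i(x_i(t_j))\ge d_j/4\ge4^{-\mu_{k+1}}\ge(k+1)g(t_j).$$

Together with Lemma 11, this proves the assertion. ∎

For $p\ne2$, rotations of a coordinate plane are generally not isometries. We replace them by area-preserving flows acting on functions.

**Proof of Theorem 3.** Constants may now depend on $p$. Choose $\alpha^0,\alpha^1,\omega$ as in (12), and let $\varepsilon_j=\varepsilon_*2^{-j}$, $j\ge0$, with $\varepsilon_*$ small.

Fix a smooth radial function of norm one in $L_p(\mathbb R^2)$, supported in the disc of radius $1/4$. Let $e_j$ be its translate centered at $(j,0)$. Let $\Omega_j$ be the closed disc of radius $3/4$ about $c_j=(j+\frac12,0)$. Fix a smooth function $\chi$ equal to one on $[0,3/4]$ and zero on $[9/10,\infty)$. Define

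$$(J_jf)(w)=\chi(|w-c_j|)\,(w-c_j)^\perp\cdot\nabla f(w).$$

This is differentiation along a divergence-free field. Its flow rotates $\Omega_j$ rigidly, and a half turn carries $e_j$ to $e_{j+1}$. Distinct fields with indices of equal parity have disjoint supports.

The operator $K_i=\sum_j\alpha_i^{[j]}\varepsilon_jJ_j$ is also differentiation along a smooth bounded divergence-free field. Composition with its time-two flow is therefore an isometry $\Phi_i$ of $L_p(\mathbb R^2)$.

Partition the plane into countably many squares, so that those meeting the disc of radius $3$ about $c_j$ have diameter at most $\varepsilon_j^2$. This is possible because each unit square meets only finitely many of these discs. Let $Q$ replace a function by its average on each square. It is a projection of norm one whose range is isometric to $\ell_p$. Set

$$M_i=Q(I+\Phi_i)/2.$$

These operators have norm at most one on $L_p(\mathbb R^2)$. On the range of $Q$, they equal $(I+N_i)/2$ with $N_i=Q\Phi_i$. By strict convexity, they are paracontractions there.

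If $f$ is smooth and supported in $\Omega_j$, then

$$\|M_if-f-K_if\|_p\le C\varepsilon_j^2\|f\|_{C^2}.\tag{18}$$

Indeed, near $\Omega_j$ the field and its derivatives are $O(\varepsilon_j)$. Taylor's formula gives the bound with $(I+\Phi_i)/2$ in place of $M_i$. The choice of mesh gives the same bound for $(Q-I)(f+K_if)$.

At stage $j$, use $F^{[j]}$ and define $K,H_i$ as in Lemma 12, so that (14) holds. Let $u(t)$ be $e_j$ composed with the time-$\omega\varepsilon_jt$ flow of $J_j$. It is supported in $\Omega_j$, is uniformly bounded in $C^3$, and satisfies $\dot u=Ku$. Moreover, $H_iu(t)$ is supported in $\Omega_j$ and has $C^2$ norm $O(\varepsilon_j)$. By (18), calculation (15) holds in $L_p$ with $\Lambda=0$.

A half turn takes $O(1/\varepsilon_j)$ steps. Stage $j$ therefore carries $\bar e_j$ to within $C\varepsilon_j$ of $\bar e_{j+1}$ in the norm $\max_i\|x_i\|_p$.

Start every agent at $Qe_0=e_0+O(\varepsilon_*^2)$. The trajectory stays in the range of $Q$, and after $j$ stages it is within $C\varepsilon_*$ of $\bar e_j$. Since $\|e_j-e_k\|_p=2^{1/p}$ for $j\ne k$, it diverges when $\varepsilon_*$ is small. ∎

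**Proof of Theorem 4.** Suppose (4) holds and $\|x(0)\|\le1$. Put $y(t)=x(t)$ and $D(t)=\sum_ia_i(x(t))$. By (2) and (6), the norms $\|x(t)\|$ converge, and both $a_{\sigma(t)}(x(t))$ and $\|x(t+1)-x(t)\|^2$ are summable. If $\tau\ge t$ is the next time at which $M_i$ is used, then

$$a_i(x(t))\le2a_{\sigma(\tau)}(x(\tau))+4\|x(t)-x(\tau)\|^2.$$

The gaps $\tau-t$ are bounded, so $D$ is summable. Inequality (7) gives (9). By Lemma 9, $x(t)$ converges, and its limit is a common fixed point because $D(t)\to0$.

Suppose (4) fails. Use (12) and (13) with

$$m=2,\qquad\pi^0=(\tfrac23,\tfrac13)',\qquad\pi^1=(\tfrac13,\tfrac23)',\qquad\varepsilon_j=2^{-\mu-j},$$

where $\mu$ is a large integer. Lemma 11 applies unchanged. Repeat the word $112$ during even stages and $122$ during odd stages. No label then occurs three times in succession.

For $u$ in the unit disc of the plane spanned by $e_j,e_{j+1}$, one word of stage $j$ sends $u$ to

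$$u+3Lu+O(\varepsilon_j^2)=e^{3L}u+O(\varepsilon_j^2),$$

with $L$ as in Lemma 12. With $\tau$ as in that proof, $\lceil\tau/3\rceil$ words carry $e_j$ to within $C\varepsilon_j$ of $\rho_je_{j+1}$. Since $\sum_j\eta(\varepsilon_j)\to0$ as $\mu\to\infty$, we may choose $\mu$ so that the state after $j$ stages is within $1/2$ of $e_j$ for every $j$. This sequence is not Cauchy. ∎

## 4. Concluding Remarks

The proofs use only that the weight matrices are finitely many, stochastic and irreducible, with positive diagonals. The results therefore hold for any such set of weights. In particular, doubly stochastic weights of this kind guarantee norm convergence for all linear averaged maps on a Hilbert space, while any difference between two Perron vectors removes that guarantee.

The criterion concerns classes of maps and arbitrary switching; an individual family may converge although its class fails the test. We have not determined the best constants multiplying $\Gamma(t)$ in Theorem 5. For $p\ne2$ we have proved only divergence, and we do not know whether a common Perron vector suffices for norm convergence in $\ell_p$.

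## References

Badea, C. and Seifert, D. (2016). Ritt operators and convergence in the method of alternating projections. *J. Approx. Theory*, 205.

Baillon, J.-B., Bruck, R.E. and Reich, S. (1978). On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces. *Houston J. Math.*, 4.

Bauschke, H.H., Matoušková, E. and Reich, S. (2004). Projection and proximal point methods: convergence results and counterexamples. *Nonlinear Anal.*, 56.

Delyon, B. and Delyon, F. (1999). Generalization of von Neumann's spectral sets and integral representation of operators. *Bull. Soc. Math. France*, 127.

Fullmer, D., Liu, J. and Morse, A.S. (2019). Necessary conditions and sufficient conditions for finding a common fixed point of a family of maps using a distributed algorithm. *Proc. IEEE Conference on Decision and Control*.

Fullmer, D. and Morse, A.S. (2018). A distributed algorithm for computing a common fixed point of a finite family of paracontractions. *IEEE Trans. Automat. Control*, 63. arXiv:1703.05233.

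Fullmer, D., Wang, L. and Morse, A.S. (2016). A distributed algorithm for computing a common fixed point of a family of paracontractions. arXiv:1602.01483.

Hundal, H.S. (2004). An alternating projection that does not converge in norm. *Nonlinear Anal.*, 57.

Kopecká, E. and Müller, V. (2014). A product of three projections. *Studia Math.*, 223.

Kopecká, E. and Paszkiewicz, A. (2017). Strange products of projections. *Israel J. Math.*, 219.

Li, X. and Feng, G. (2019). Distributed algorithms for computing a common fixed point of a group of nonexpansive operators. arXiv:1902.02481.

Proskurnikov, A.V., Calafiore, G. and Cao, M. (2020). Recurrent averaging inequalities in multi-agent control and social dynamics modeling. *Annu. Rev. Control*, 49. arXiv:1910.14465.

Reich, S. and Zalas, R. (2022). Polynomial estimates for the method of cyclic projections in Hilbert spaces. arXiv:2205.13843.

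Sakai, M. (1995). Strong convergence of infinite products of orthogonal projections in Hilbert space. *Appl. Anal.*, 59.

Shamir, O. and Zhang, T. (2013). Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. *Proc. International Conference on Machine Learning*.

Touri, B. and Nedić, A. (2014). Product of random stochastic matrices. *IEEE Trans. Automat. Control*, 59.
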